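# A Short Convergence Proof for Symmetry Preserving Matrix Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Knight, Ruiz and Uçar for simultaneous row and column scaling in the 1-norm. If a nonnegative square matrix has support, the iterates converge to a doubly stochastic matrix. If it has total support, the scaling matrices converge too. The proof rests on one inequality: two positive diagonal scalings of a nonnegative matrix differ, in any entry, by at most half the 1-norm distance between their row and column sums. The iterates therefore form a Cauchy sequence as soon as these sums converge. No subsequence, relative entropy, or existence or uniqueness theorem for scalings is needed. We also obtain an error bound for the iterates and, for fully indecomposable matrices, a brief derivation of the known upper bounds on the rate of convergence.

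**Key-words:** Matrix scaling, equilibration, doubly stochastic matrices

## 1 Introduction

A *scaling* of a matrix $A$ is a product $DAE$, where $D$ and $E$ are positive diagonal matrices. A common aim, for instance before solving a linear system, is to give every row and column norm one. The algorithm of Ruiz [14], analysed by Knight, Ruiz and Uçar [10], repeatedly divides all rows and columns at once by the square roots of their norms. It keeps a symmetric matrix symmetric.

The main theorem of [10], their Theorem 1, establishes convergence in the 1-norm. Its proof has an easy part, showing that the row and column sums tend to one, and a long part, deducing that the matrices and the scaling factors converge. We show that a three-line inequality gives the convergence of the matrices. That of the factors then follows from an explicit formula.

Section 2 recalls the algorithm. Section 3 reviews earlier arguments, proves the theorem and treats the rate of convergence. Section 4 concludes.

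## 2 The algorithm

Let $A=(a_{ij})$ be a real $n\times n$ matrix without zero rows or columns. Scaling does not change signs, so we may replace $A$ by $|A|$ and assume $A\ge0$. Starting from $D^{(0)}=E^{(0)}=I$, put

$$A^{(k)}=D^{(k)}AE^{(k)},\qquad D^{(k)}=\operatorname{diag}\big(d_i^{(k)}\big),\qquad E^{(k)}=\operatorname{diag}\big(e_j^{(k)}\big).$$

Let $r^{(k)}$ and $c^{(k)}$ be the vectors of row and column sums of $A^{(k)}$. One step of the algorithm is

$$d_i^{(k+1)}=\frac{d_i^{(k)}}{\sqrt{r_i^{(k)}}},\qquad e_j^{(k+1)}=\frac{e_j^{(k)}}{\sqrt{c_j^{(k)}}},\qquad\text{so that}\qquad a_{ij}^{(k+1)}=\frac{a_{ij}^{(k)}}{\sqrt{r_i^{(k)}c_j^{(k)}}}. \tag{1}$$

With $\mathbf 1$ denoting a vector of ones, we measure the residual by

$$\varepsilon_k=\|r^{(k)}-\mathbf 1\|_1+\|c^{(k)}-\mathbf 1\|_1 .$$

The 1-norm is the essential case. For $1<p<\infty$, the $p$-norm algorithm is (1) applied to $(|a_{ij}|^p)$, followed by $p$th roots. The $\infty$-norm case already has a very short proof in [10]: after one step all entries are at most one, and each later step raises a row or column maximum $t$ to at least $\sqrt t$, so $-\log t$ is at least halved.

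## 3 Convergence in the 1-norm

### 3.1 Background

A *positive diagonal* of $A$ is a set of positive entries $a_{1,\pi(1)},\dots,a_{n,\pi(n)}$, where $\pi$ is a permutation. The matrix has *support* if it has a positive diagonal. It has *total support* if, in addition, every positive entry lies on one. The *graph* of $A$ is the bipartite graph joining row $i$ to column $j$ when $a_{ij}>0$.

Sinkhorn and Knopp [15] proved that alternate row and column normalization converges for matrices with support, using the growth of the products along positive diagonals. Parlett and Landis [11] extended this argument to a class of algorithms, and [10] adapts their work to (1). That proof compares subsequential limits. It relies on Birkhoff's theorem, a lemma on factorizing convergent products, two uniqueness theorems for doubly stochastic scalings, and the decomposition into fully indecomposable blocks.

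The shortest earlier route that we know to the convergence of $A^{(k)}$ comes from statistics. Iteration (1) is an instance of the generalized iterative scaling of Darroch and Ratcliff [7], whose convergence is proved with relative entropy; see also Csiszár [6] and Byrne [4]. One first shows that the sums tend to one and extracts a limit point $S$. One then shows that the entropy of $S$ relative to $A^{(k)}$ is finite, is eventually nonincreasing, and tends to zero along the subsequence. An inequality such as Pinsker's converts this into convergence. The factors need a further argument. They can be handled, for example, by combining the existence theorem of [15] with Ishikawa's theorem on averaged nonexpansive maps [9].

It is known that scalings whose sums approach prescribed values have a unique limit; see Csiszár [5], the related work of Pretzel [12] and Pukelsheim [13], and Idel's survey [8]. Lemma 1 below is a quantitative form of this fact. Its underlying idea is standard in network flows: no arc of an acyclic flow carries more than the total supply [1]. The closest estimate we know in matrix scaling is due to Wang [16, Lemma 3.6]. It uses a similar summation, over the Dulmage–Mendelsohn blocks, to bound the entries that vanish in the limit. We know of no earlier convergence proof based on Lemma 1, but we claim no priority for so elementary an inequality.

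### 3.2 Convergence analysis

**Theorem 1** (Knight, Ruiz and Uçar [10]). *Let $A\ge0$ be square, and consider the iteration (1).*

1. *If $A$ has support, then $A^{(k)}$ converges to a doubly stochastic matrix $S$.*
2. *If $A$ has total support, then $D^{(k)}$ and $E^{(k)}$ converge to positive diagonal matrices $D$ and $E$, and $S=DAE$.*

We first prove the inequality on which the argument rests.

**Lemma 1.** *Let $B\ge0$, and let $b'_{ij}=x_ib_{ij}/y_j$ with all $x_i,y_j>0$. Let $r,c$ and $r',c'$ be the row and column sums of $B$ and $B'$. Then, for all $p,q$,*

$$2\,|b'_{pq}-b_{pq}|\le\|r'-r\|_1+\|c'-c\|_1 .$$

*Proof.* Put $t=(x_p+y_q)/2$, $u_i=\operatorname{sgn}(x_i-t)$ and $v_j=\operatorname{sgn}(y_j-t)$. Each of $u_i-v_j$ and $b'_{ij}-b_{ij}$ is either zero or has the sign of $x_i-y_j$. Their product is therefore nonnegative, and at $(p,q)$ it equals $2|b'_{pq}-b_{pq}|$. Hence

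$$2|b'_{pq}-b_{pq}|\le\sum_{i,j}(u_i-v_j)(b'_{ij}-b_{ij})=\sum_iu_i(r'_i-r_i)-\sum_jv_j(c'_j-c_j).$$

Since $|u_i|,|v_j|\le1$, the result follows. ∎

*Proof of Theorem 1.*

**Step 1: the sums tend to one.** By (1), $a_{ij}^{(k+1)}$ is the geometric mean of $a_{ij}^{(k)}/r_i^{(k)}$ and $a_{ij}^{(k)}/c_j^{(k)}$, so it is at most their average. Each of these two arrays has entries at most $1$ and total $n$. Thus, for $k\ge1$, the entries of $A^{(k)}$ are at most $1$ and their total is at most $n$.

Write $\delta_k=\det D^{(k)}$ and $\eta_k=\det E^{(k)}$. For $t>0$ we have $-\log t\ge2(1-\sqrt t)=(1-\sqrt t)^2+1-t$. Since $\sum_i r_i^{(k)}\le n$, this gives

$$2\log\frac{\delta_{k+1}}{\delta_k}=-\sum_i\log r_i^{(k)}\ \ge\ \sum_i\Big(1-\sqrt{r_i^{(k)}}\Big)^2\qquad(k\ge1), \tag{2}$$

and likewise for $\eta_k$ and the column sums. So $\delta_k$ and $\eta_k$ are nondecreasing for $k\ge1$. For any positive diagonal $\pi$,

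$$\delta_k\eta_k\prod_ia_{i,\pi(i)}=\prod_ia^{(k)}_{i,\pi(i)}\le1\qquad(k\ge1). \tag{3}$$

Both sequences are therefore bounded, and have positive finite limits. The left side of (2) then tends to zero, as does its column analogue. Hence $\varepsilon_k\to0$.

**Step 2: the matrices converge.** Any two iterates are scalings of each other, so Lemma 1 gives

$$2\,\big|a_{ij}^{(l)}-a_{ij}^{(k)}\big|\le\varepsilon_k+\varepsilon_l . \tag{4}$$

Thus $(A^{(k)})$ is a Cauchy sequence. Its limit $S$ is doubly stochastic because $\varepsilon_k\to0$. This proves part 1.

**Step 3: the factors converge.** Let $A$ have total support. The iteration acts separately on the connected components of the graph. Each component is a square submatrix with total support, because a positive diagonal matches its rows with its columns. We may therefore assume that the graph is connected.

The left side of (3) has a positive limit, and every positive entry lies on a positive diagonal. So $s_{ij}>0$ whenever $a_{ij}>0$, and then $d_i^{(k)}e_j^{(k)}=a_{ij}^{(k)}/a_{ij}$ has a positive limit. Taking quotients, $d_i^{(k)}/d_l^{(k)}$ has a positive limit whenever rows $i$ and $l$ are joined to a common column. Multiplying along a path extends this to all $i$ and $l$. The identity

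$$\big(d_i^{(k)}\big)^n=\delta_k\prod_{l=1}^n\frac{d_i^{(k)}}{d_l^{(k)}}$$

now shows that each $d_i^{(k)}$ has a positive limit. The same argument applies to the columns. Passing to the limit in $A^{(k)}=D^{(k)}AE^{(k)}$ gives $S=DAE$. ∎

Step 1 is a compressed form of the classical diagonal product argument [11, 15], with a quadratic gain of the kind used in entropy analyses [2, 7]. The separate monotonicity of the two determinants and the use of paths in Step 3 come from [10].

The simplification lies in how these ingredients are joined. Step 2 replaces the entire analysis of limit points, whether by Birkhoff's theorem and uniqueness or by relative entropy. It uses nothing about the iteration except that it produces scalings with $\varepsilon_k\to0$, and entries tending to zero need no special treatment. In Step 3, one identity replaces the proof of boundedness by contradiction and the second comparison of subsequences in [10].

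Letting $l\to\infty$ in (4) also turns the residual into an error bound.

**Corollary 1.** *If $A\ge0$ has support, then $|a_{ij}^{(k)}-s_{ij}|\le\varepsilon_k/2$ for all $i$, $j$ and $k$.*

For symmetric $A$, induction in (1) gives $D^{(k)}=E^{(k)}$, so we recover the symmetric statement of [10].

**Corollary 2.** *If $A\ge0$ is symmetric and has support, then $S$ is symmetric. If it has total support, then $S=DAD$ with $D=\lim D^{(k)}$.*

### 3.3 Rate of convergence

The rate bounds of [10, Theorems 2 and 3] both follow from one calculation. We linearize as is done there, but we follow the residuals instead of the factors. This removes the need to track a family of fixed points.

Recall that $A$ is *fully indecomposable* if no row and column permutations bring it to a nontrivial block triangular form with square diagonal blocks. For $n\ge2$, such a matrix has total support and a connected graph [3, Section 4.2]. Arbitrary positive starting factors are allowed below, since Theorem 1 applies to $D^{(0)}AE^{(0)}$. Let $h_k=(r^{(k)}-\mathbf 1,\;c^{(k)}-\mathbf 1)\in\mathbb R^{2n}$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $S$.

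**Theorem 2.** *Let $A\ge0$ be fully indecomposable with $n\ge2$, and put $\rho=(1+\sigma_2)/2$. Then $\rho<1$,*

$$\|h_{k+1}\|_2\le(\rho+o(1))\,\|h_k\|_2\qquad\text{and}\qquad\limsup_{k\to\infty}\big(\|D^{(k)}-D\|+\|E^{(k)}-E\|\big)^{1/k}\le\rho .$$

*If $A$ is symmetric and $D^{(0)}=E^{(0)}$, the same holds with $\rho=(1-\lambda_{\min}(S))/2$, and $D$ is the only positive diagonal matrix for which $DAD$ is doubly stochastic.*

*Proof.* By convexity, $\|Sz\|_2^2\le\sum_{i,j}s_{ij}z_j^2=\|z\|_2^2$. Equality forces $z$ to be constant on the columns joined to any one row, and hence constant by connectedness. So $\sigma_2<\sigma_1=1$. In the symmetric case it follows that $\lambda_{\min}(S)\ge-\sigma_2>-1$. Thus $\rho<1$ in both cases.

Put

$$M_k=\begin{pmatrix}0&A^{(k)}\\ (A^{(k)})^T&0\end{pmatrix},\qquad M=\lim_{k\to\infty}M_k=\begin{pmatrix}0&S\\ S^T&0\end{pmatrix}.$$

With componentwise powers and products, (1) gives $\mathbf 1+h_{k+1}=w\circ(M_kw)$, where

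$$w=(\mathbf 1+h_k)^{-1/2}=\mathbf 1-\tfrac12h_k+O(\|h_k\|^2).$$

Since $M_k\mathbf 1=\mathbf 1+h_k$, expanding yields

$$h_{k+1}=\tfrac12(I-M)h_k+o(\|h_k\|).$$

The symmetric matrix $\frac12(I-M)$ has eigenvalues $(1\pm\sigma_i)/2$, and the eigenvalue $1$ has eigenvector $(\mathbf 1,-\mathbf 1)$. The row sums and column sums have the same total, so $h_k$ is orthogonal to this vector. On its orthogonal complement the matrix has norm $(1+\sigma_2)/2$. In the symmetric case the two halves of $h_k$ coincide, and the matrix acts on each as $\frac12(I-S)$, which has norm $(1-\lambda_{\min}(S))/2$. This proves the bound on $h_{k+1}$.

The bound on the factors follows by summing a geometric tail in

$$\log\big(d_i^{(k)}/d_i\big)=\tfrac12\sum_{l\ge k}\log r_i^{(l)}$$

and in its column analogue.

Finally, let $Z=\operatorname{diag}(z_i)$ be positive and suppose that $ZSZ$ is doubly stochastic. Lemma 1 gives $ZSZ=S$, so $z_iz_j=1$ whenever $s_{ij}>0$. By connectedness all the $z_i$ are equal, and so $Z=I$. This proves uniqueness. ∎

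## 4 Conclusion

The convergence theorem for simultaneous scaling in the 1-norm reduces to three observations. The determinants of the scaling matrices are monotone and bounded, which forces the row and column sums to one. These sums control the entries, by Lemma 1. Under total support, the entries and the determinants control the factors. The second observation does not depend on the algorithm: any sequence of scalings of a nonnegative matrix converges whenever its row and column sums do.

## Bibliography

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. arXiv:1705.09634, 2017.

[3] R. A. Brualdi and H. J. Ryser. *Combinatorial Matrix Theory*. Cambridge University Press, 1991.

[4] C. L. Byrne. Iterative image reconstruction algorithms based on cross-entropy minimization. *IEEE Transactions on Image Processing*, 2:96–103, 1993.

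[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[6] I. Csiszár. A geometric interpretation of Darroch and Ratcliff's generalized iterative scaling. *Annals of Statistics*, 17:1409–1413, 1989.

[7] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43:1470–1480, 1972.

[8] M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.

[9] S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proceedings of the American Mathematical Society*, 59:65–71, 1976.

[10] P. A. Knight, D. Ruiz, and B. Uçar. A symmetry preserving algorithm for matrix scaling. Research Report 7552, Inria, November 2012.

[11] B. N. Parlett and T. L. Landis. Methods for scaling to doubly stochastic form. *Linear Algebra and its Applications*, 48:53–79, 1982.

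[12] O. Pretzel. Convergence of the iterative scaling procedure for non-negative matrices. *Journal of the London Mathematical Society* (2), 21:379–384, 1980.

[13] F. Pukelsheim. Biproportional scaling of matrices and the iterative proportional fitting procedure. *Annals of Operations Research*, 215:269–283, 2014.

[14] D. Ruiz. A scaling algorithm to equilibrate both rows and columns norms in matrices. Technical Report RAL-TR-2001-034, Rutherford Appleton Laboratory, 2001.

[15] R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics*, 21:343–348, 1967.

[16] G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.
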